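# A sharp Sard theorem for Lipschitz maps built from smooth minima

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a Lipschitz map $\mathbb R^n\to\mathbb R^p$ obtained by a $C^k$ operation from finitely many functions, each the minimum of a $C^k$ family indexed by a closed manifold of dimension at most $\ell$. For $n\ge p+2$ and $\ell\ge1$ we prove that its Clarke critical values are null if
$$k\ \ge\ (n-p)(\ell+1)+1,$$
however many minima are involved. Finite continuous selections of such maps are also allowed. The bound is exact for this class: with one derivative less, sums and differences of sufficiently many minima can have an open set of critical values. Applications to constraint qualifications and distance functions are given.

**Key words** Sard theorem, min-type function, Clarke Jacobian, polynomial partitioning, semi-infinite optimization.

**AMS Subject Classification** *Primary* 49J52; *Secondary* 58K05, 14P10, 90C34.

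**Contents** 1. Introduction. 2. Preliminaries. 3. Proofs of the results. 4. Applications.

## 1 Introduction

By the theorem of Morse [15] and Sard [17], a $C^k$ map $\mathbb R^n\to\mathbb R^p$ with $n\ge p$ has a null set of critical values when $k\ge n-p+1$, and this order is optimal. For Lipschitz maps, with criticality in the sense of Clarke, no such statement holds without further structure [5].

In optimization and geometry, that structure often comes from minimization. We call $f:\mathbb R^n\to\mathbb R$ a **$(k,\ell)$-minimum** if
$$f(z)=\min_{q\in\mathcal N}\phi(z,q),$$
where $\mathcal N$ is a compact $C^k$ manifold without boundary, $\dim\mathcal N\le\ell$, and $\phi$ is of class $C^k$.

Sard theorems for distance functions are due to Itoh and Tanaka [12] and Rifford [16]. There is also an early preprint of Yomdin [21] on maxima of smooth families, known to us only through its citation in [11]. Barbet, Dambrine, Daniilidis and Rifford [3] proved two general results:

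- A $(k,\ell)$-minimum has null critical values if $k\ge n+\ell(n+1)$.
- A continuous selection of a compact countable family of $C^k$ maps has null critical values if $k\ge n-p+1$. The case $p=1$ is in [2].

Recently Mémoli and Wang [14] used a $C^\infty$ statement for finite maxima of minima in applied topology.

Two questions remain. The first concerns maps involving many minima, such as systems of semi-infinite constraints or weighted sums of distances. The method of [3] introduces $\ell$ variables for each minimizer, so the smoothness it requires grows with the number of minima. Is this growth necessary? Second, what is the exact counterpart of Sard's number $n-p+1$ for such maps? We answer both questions when $n\ge p+2$.

**Theorem 1** (Sard for maps built from minima)**.** *Let $n\ge p+2$, $\ell\ge1$ and*
$$k\ge(n-p)(\ell+1)+1.\tag{1.1}$$
*Let $f_1,\dots,f_m$ be $(k,\ell)$-minima on $\mathbb R^n$, where $m$ is arbitrary. Let $T$ be a countable compact metric space. Let $G_t:\mathbb R^n\times\mathbb R^m\to\mathbb R^p$, $t\in T$, be $C^k$ maps such that $G_t(x)$ and $DG_t(x)$ are continuous in $(x,t)$. If $F:\mathbb R^n\to\mathbb R^p$ is continuous and*
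$$F(z)\in\{G_t(z,f_1(z),\dots,f_m(z)):t\in T\}\quad\text{for all }z,$$
*then $F$ is locally Lipschitz and its Clarke critical values form a null set.*

**Theorem 2** (Sharpness)**.** *Let $n\ge p+2$, $\ell\ge1$ and $k=(n-p)(\ell+1)$.*

(I) *There is a map $\mathbb R^n\to\mathbb R^p$ whose components are finite sums and differences of $(k,\ell)$-minima, and whose set of Clarke critical values has nonempty interior.*

(II) *If $p$ is large enough in terms of $n-p$ and $\ell$, each component can be a single $(k,\ell)$-minimum.*

For $\ell=0$, formula (1.1) is Sard's condition, under which the selection theorem of [3] holds. As in the classical theorem, the dimensions $n$ and $p$ enter only through $n-p$.

Sharpness refers to the whole class, since the number of minima in Theorem 2 depends on $n-p$ and $\ell$. For a single real-valued minimum and $n\ge3$, Theorem 1 lowers the bound of [3] to $n+\ell(n-1)$, but we do not determine the optimal order for that subclass. If $n<p+2$, adding dummy variables shows that $k\ge2\ell+3$ suffices. We claim no sharpness there either.

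Theorem 1 follows from a statement modelled on the preparatory theorem of [3]. Write $f_i=\min_q\phi_i(\cdot,q)$. Given $C^k$ maps $G^0,\dots,G^j:\mathbb R^n\times\mathbb R^m\to\mathbb R^p$, put
$$\Phi^b(z,\mathbf q)=G^b\big(z,\phi_1(z,q_1),\dots,\phi_m(z,q_m)\big).$$
Call $(z,\mathbf q)$ **strongly critical** if three conditions hold there:

- each $q_i$ minimizes $\phi_i(z,\cdot)$;
- $\Phi^0=\dots=\Phi^j$;
- some convex combination of the matrices $D_z\Phi^b$ has rank less than $p$.

**Theorem 3** (Preparatory theorem for minima)**.** *If $n\ge p+2$, $\ell\ge1$ and (1.1) holds, then $\Phi^0$ maps the strongly critical points onto a null set.*

The proof keeps the variables $q_i$ apart. For each minimum we construct polynomials touching it from above, and group the points into classes on which these polynomials nearly agree. This uses a fibred version of Morse's decomposition [15], together with minimality.

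Intersecting the $m$ classifications would again produce an exponent depending on $m$. Lemma 4 avoids this by means of the polynomial partitioning of Guth and Katz [10]. It is a metric relative of the problem of overlaying minimization diagrams [1, 13]. Yomdin's semialgebraic argument [20], in the form used in [3], then counts the critical values. Equality in (1.1) is reached by an entropy decrement over several scales, a device familiar from [18].

Section 2 contains notation and three lemmas. The theorems are proved in Section 3, and Section 4 gives applications.

## 2 Preliminaries

### 2.1 Notation

The Clarke Jacobian $J^CF(z)$ of a locally Lipschitz map is the convex hull of the limits of $DF(z')$ as $z'\to z$ through points of differentiability [6]. It is unchanged if $z'$ must also avoid a given null set [7]. The point $z$ is *critical*, and $F(z)$ is a *critical value*, if $J^CF(z)$ contains a matrix of rank less than $p$.

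A *$\delta$-cube* is a half-open cube of the standard grid of side $\delta$. We write $\mathrm H$ for Shannon entropy and $\mathrm I$ for mutual information.

We use the following facts.

**(A)** For a finite set $X\subset\mathbb R^n$ and an integer $R\ge1$, there is a nonzero polynomial of degree at most $R$ such that each component of the complement of its zero set contains $O(|X|R^{-n})$ points of $X$ [10].

**(B)** The complement of the zero set of a nonzero polynomial of degree $O(R)$ has $O(R^n)$ components. The zero set of a nonzero polynomial of bounded degree meets $O(R^{n-1})$ of them [4].

**(C)** A semialgebraic set of bounded complexity has boundedly many components. Two points of a component are joined in it by a semialgebraic arc of bounded complexity. On such an arc, a polynomial of bounded degree has boundedly many intervals of monotonicity [22].

**(D)** Let $g$ be a $C^s$ map from a manifold of dimension $a$ to a Euclidean space, and let $0\le b<a$. Then $g(\{\operatorname{rank}Dg\le b\})$ has zero Hausdorff measure in dimension $b+(a-b)/s$ [8, 3.4.3].

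Finally, a finite family of polynomials of degree at most $k$ on $\mathbb R^n$ has a *dominant basis*. This is a linearly independent subfamily, of at most $u=\binom{n+k}{n}$ elements, in which every member has coordinates in $[-1,1]$. To obtain one, choose from the family a basis of its span with maximal absolute determinant, and apply Cramer's rule.

### 2.2 Preliminary results

In the first lemma, the essential point is that the exponent of $N$ does not involve $m$.

**Lemma 4** (Overlay)**.** *Let $X$ be a nonempty finite set, and let the points $z_x$, $x\in X$, lie in a cube of side $\delta$ in $\mathbb R^n$. For $1\le i\le m$ let $P^i_x$ be polynomials of degree at most $k$ such that*
$$\Delta^i(x,x'):=P^i_x(z_{x'})-P^i_{x'}(z_{x'})\ge0\quad\text{for all }x,x'\in X.$$
*Let $\eta>0$ and $N\ge1$. Suppose that for each $i$ the set $X$ is divided into at most $N$ classes, within each of which*
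$$\Delta^i(x,x')\le\eta\,(|z_x-z_{x'}|+\delta/N).$$
*Then for every $\gamma>0$ there is $Y\subset X$ with $|X|\le CN^{n+\gamma}|Y|$ such that*
$$|z_x-z_{x'}|\le C\delta/N,\qquad\Delta^i(x,x')\le C\eta\delta/N\qquad(x,x'\in Y,\ 1\le i\le m).$$
*Here $C$ depends only on $n,k,m,\gamma$.*

**Proof.** Normalize $\delta=\eta=1$. Move the points slightly within the cube so that their coordinates become algebraically independent, changing all distances and all $\Delta^i$ by at most $1/N$. It suffices to treat the new points. Now $\Delta^i\ge-1/N$ everywhere, and $\Delta^i(x,x')\le|z_x-z_{x'}|+3/N$ within classes. Moreover, a nonzero polynomial of degree at most $R$ vanishes at fewer than $\binom{n+R}{n}$ of the points.

Put $b=\sqrt n+4$ and $B=8ub$. We shall choose $A\ge u$ depending only on $n,k,m$, and then an integer $R>A$. Let $\tau_h=(A/R)^h$, and let $H$ be the first integer with $N\tau_H<1$.

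We shrink $X$ repeatedly. At level $h$ the points of the current set $X'$ lie in a cube of side $R^{-h}$, and each index $i$ is in one of two states:

- *open*: at most $N\tau_h$ of its classes meet $X'$;
- *closed*: for all $x,x'\in X'$, the oscillation of $P^i_x-P^i_{x'}$ over the points of $X'$ is at most $B\tau_h$.

Initially $h=0$ and all indices are open. Suppose $h<H$. Then $\Delta^i\ge-\tau_h$ on $X'$, and $\Delta^i\le(b-1)\tau_h$ within the classes of $X'$. If $|X'|\le4\binom{n+R}{n}$, stop and take a single point for $Y$. Otherwise proceed as follows.

*The cells.* Remove from $\mathbb R^n$ the zero set given by (A) for $X'$. Discard the points lying on it, of which there are at most $|X'|/4$. Remove also $O(R)$ hyperplanes cutting the current cube into boxes with sides at most $R^{-h-1}$.

For each closed $i$, consider the differences $P^i_x-P^i_{x'}$, with constants subtracted so that they vanish at a fixed point of $X'$. Take a dominant basis of this family. For each basis element remove $O(R)$ level sets, with levels spaced by $B\tau_h/R$ across $[-B\tau_h,B\tau_h]$. Choose the hyperplanes and levels to avoid the points.

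Call the components of what remains *cells*. There are $O(R^n)$ of them, each containing $O(|X'|R^{-n})$ points. These implied constants do not depend on $A$ or $R$.

*Cut cells.* Fix an open index $i$ and omit it from the notation. For a class $\alpha$, let $\Sigma(\alpha)$ be the set of cells that it meets. For each set $\Sigma$ arising in this way, fix a point $x_\Sigma$ in one class with that set of cells.

Let $\Sigma=\Sigma(\alpha)$, $x\in\alpha$ and $g=P_x-P_{x_\Sigma}$. Then
$$g(z_{x'})=\Delta(x,x')-\Delta(x_\Sigma,x').$$
Every cell of $\Sigma$ contains a point of $\alpha$, where $g\le b\tau_h$. It also contains a point of the class of $x_\Sigma$, where $g\ge-b\tau_h$. By connectedness, either the cell meets $\{g^2=4b^2\tau_h^2\}$, or $|g|<2b\tau_h$ throughout the cell. The same two inequalities show that the polynomial $g^2-4b^2\tau_h^2$ is not zero.

Take a dominant basis of $\{P_x-P_{x_\Sigma}:x\in\alpha\}$. Call a cell of $\Sigma$ *cut for $\alpha$* if the first alternative holds for some basis element. By (B), only $O(R^{n-1})$ cells are cut for $\alpha$. On the other cells of $\Sigma$,
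$$|P_x-P_{x_\Sigma}|\le2ub\tau_h\quad\text{for all }x\in\alpha.\tag{2.1}$$

*Case 1: for some open $i$, at least $|X'|/(4m)$ points lie in cells not cut for their own class.* Among these points, keep those with the most frequent pair (cell, $\Sigma$). This retains a proportion of $X'$ bounded below in terms of $n,k,m,R$. By (2.1) we may declare $i$ closed. The level does not change.

*Case 2: otherwise.* There is a set $X''$ of at least $|X'|/2$ points, each lying in a cell that is cut for its class for every open index. For an open $i$, the set $X''$ realizes $O(R^{n-1}N\tau_h)$ pairs (class, cell). Hence it meets more than $N\tau_{h+1}$ classes in only $O(R^n/A)$ cells.

These crowded cells contain $O(|X'|/A)$ points. Choose $A$ so that their total, over all open indices, is at most $|X'|/4$. Increasing $A$ if necessary, some remaining cell contains at least $|X'|/(AR^n)$ points of $X''$. Keep these points.

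The new set satisfies the requirements of level $h+1$. Indeed, for a closed index the oscillations are now at most $uB\tau_h/R\le B\tau_{h+1}$.

*Conclusion.* Case 1 occurs at most $m$ times and Case 2 at most $H$ times. At level $H$ no index can be open, because $N\tau_H<1$. Take the current set as $Y$. Its points lie in a cube of side less than $1/N$, and
$$\Delta^i(x,x')+\Delta^i(x',x)=(P^i_x-P^i_{x'})(z_{x'})-(P^i_x-P^i_{x'})(z_x)\le B/N.$$
This gives the bound on $\Delta^i$. Whether or not we stopped early,
$$|X|\le C(R)\,(AR^n)^H|Y|,\qquad(R/A)^{H-1}\le N.$$
It remains to choose $R$ so large that $AR^n\le(R/A)^{n+\gamma}$. $\square$

The next lemma is a variant of Yomdin's estimate [20].

**Lemma 5** (Almost critical values)**.** *Let $0<E\le L$, and let $T:\mathbb R^n\to\mathbb R^p$ be polynomial of degree at most $k$. Suppose that $S\subset\mathbb R^n$ and $T(S)$ have diameter $O(L)$. Let $\mathcal R$ be a nonempty finite family of polynomials of degree at most $k$, uniformly $O(E)$ on $S$. Suppose that for every $z\in S$ there is a unit vector $v\in\mathbb R^p$ with*
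$$|v\cdot DT(z)h|=O\Big(\frac EL|h|+\max_{g\in\mathcal R}|Dg(z)h|\Big)\quad\text{for all }h\in\mathbb R^n.$$
*Then $T(S)$ is covered by $O((L/E)^{p-1})$ balls of radius $E$. The constant depends only on $n,p,k$ and the constants in the hypotheses.*

**Proof.** Split $S$ according to the coordinate of $v$ that is largest in absolute value, say the last one. Split it further into $O((L/E)^{p-1})$ parts, on each of which $T_1,\dots,T_{p-1}$ oscillate by at most $E$.

Fix a part and a point $z_0$ in it. Let $J$ be the polynomial map with components $(z-z_0)/L$, the functions $(T_a-T_a(z_0))/E$ for $a<p$, and the functions $g/E$ for $g$ in a dominant basis of $\mathcal R$. The part is contained in the semialgebraic set
$$\{z:\ |J(z)|\le C,\ \ |DT_p(z)h|\le CE\,|DJ(z)h|\text{ for all }h\},$$
which has bounded complexity. Along the arcs given by (C), the variation of $J$ is $O(1)$, so that of $T_p$ is $O(E)$. Thus $T_p$ oscillates by $O(E)$ on each of boundedly many components. $\square$

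**(Adapted charts)** Let $S\subset\mathbb R^n\times\mathbb R^\ell$ be compact and $k\ge3$. For $1\le s\le k-1$, let $\mathcal I_s=\mathcal I_s(S)$ be the set of $C^s$ functions defined near $S$ and vanishing on $S$.

Let $\pi$ be a $C^{k-1}$ submersion defined near $S$; the constant map to $\mathbb R^0$ is allowed. A *chart adapted to $(S,\pi)$* is a $C^2$ diffeomorphism $(\pi,\theta)$ of a neighbourhood of $S$ onto an open set. The components $\theta_a$ carry integer weights $1\le r_a\le k-1$, subject to two conditions:

1. $\theta_a\in\mathcal I_{r_a}$ whenever $r_a\ge2$.
2. If $s\ge2$ and $g\in\mathcal I_s$, then at each point of $S$ the differential $dg$ lies in the span of the components of $d\pi$ and of the $d\theta_a$ with $r_a\ge s$.

A family of points $w$ depending on $\delta$, and possibly on other parameters, is called *close* if, uniformly as $\delta\to0$,
$$\operatorname{dist}(w,S)=O(\delta),\qquad g(w)=O(\delta^s)\quad\text{for every }s\text{ and every }g\in\mathcal I_s.$$
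The constants may depend on $g$. In particular, the points of $S$ are close.

**Lemma 6** (Flatness)**.** *Let $(\pi,\theta)$ be an adapted chart.*

(i) *Given a close family of points $w$ and a constant $C$, the points $w'$ such that, for some $w$,*
$$\pi(w')=\pi(w),\qquad|\theta_a(w')-\theta_a(w)|\le C\delta^{r_a}\ \text{ for all }a,$$
*form a close family.*

(ii) *Suppose that $\pi(z,q)=z$, and that $\phi$ is $C^k$ with $D_q\phi=0$ on $S$. Let $w$ be near $\omega\in S$, with $\pi(w)=\pi(\omega)$, and put $u_a=|\theta_a(w)-\theta_a(\omega)|$. Then*
$$|\phi(w)-\phi(\omega)|=O\Big(\sum_au_a^{\,k+1-r_a}\Big).$$

**Proof.** Let $s\ge2$ and $g\in\mathcal I_s$. Let $\Omega$ be the wedge product of the differentials listed in condition 2. It does not vanish near $S$, and the coefficients $g_1,g_2,\dots$ of $dg\wedge\Omega$ belong to $\mathcal I_{s-1}$. Contracting with $\partial/\partial\theta_a$ gives
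$$|\partial g/\partial\theta_a|=O\Big(\sum_b|g_b|\Big)\quad\text{if }r_a<s.\tag{2.2}$$

(i) We show $g(w')=O(\delta^s)$ by induction on $s$, the case $s=1$ being clear. Pass from $w$ to $w'$ by changing one coordinate $\theta_a$ at a time. All intermediate points belong to the new family. If $r_a\ge s$, the change in $g$ is $O(\delta^{r_a})$. If $r_a<s$, it is $O(\delta^{s-1+r_a})$ by (2.2) and induction. Both are $O(\delta^s)$.

(ii) We first show by induction that
$$|g(w)|=O\Big(\sum_au_a^{\max(1,\,s+1-r_a)}\Big)\quad\text{for }g\in\mathcal I_s.$$
Again $s=1$ is clear. Pass from $\omega$ to $w$ by changing the coordinates in order of increasing weight. A move with $r_a\ge s$ contributes $O(u_a)$. By (2.2) and induction, a move with $r_a<s$ contributes
$$O\Big(u_a\sum_{b:\,r_b\le r_a}u_b^{\,s-r_b}\Big).$$
For $r_b\le r_a$ and $u_a,u_b\le1$ we have $u_au_b^{s-r_b}\le u_a^{s+1-r_a}+u_b^{s+1-r_b}$. This completes the induction.

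The same computation with $s=k$ applies to $\phi-\phi(\omega)$, because the components of $D_q\phi$ belong to $\mathcal I_{k-1}$. $\square$

## 3 Proofs of the results

Throughout this section $d=n-p\ge2$.

### 3.1 Proof of the preparatory theorem (Theorem 3)

We may assume $k=d(\ell+1)+1$, so that $k\ge5$. Multiplying by tori, we may also assume that all index manifolds have dimension $\ell$.

Put $F(z)=G^0(z,f_1(z),\dots,f_m(z))$. This map is locally Lipschitz. We also regard it as a function of $(z,\mathbf q)$, and it equals $\Phi^0$ on the closed set of strongly critical points. Suppose that the image of this set is not null.

*Step 1. Choice of a compact set.*

Call a compact set $K$ of strongly critical points *essential* if $F(K)$ has positive measure. If an essential set is a countable union of $\sigma$-compact sets, one of them contains an essential set. An essential set can also be *reduced*, by removing all its relatively open subsets with null image. Every point of the resulting essential set has arbitrarily small essential neighbourhoods in it.

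Start with an essential $K$ on which each $q_i$ stays in one chart. Let $K_i\subset\mathbb R^n\times\mathbb R^\ell$ be its projection to $(z,q_i)$. On $K_i$ we have $\phi_i=f_i$ and $D_q\phi_i=0$.

Shrinking $K$, we may assume that the three ranks
$$e_i=\operatorname{rank}D_q^2\phi_i,\qquad e_i+c_i=\operatorname{rank}D(D_q\phi_i),\qquad\bar c_i=\operatorname{rank}D_q(D_z\phi_i)$$
are constant on $K_i$, each attained by a fixed minor. Note that $\bar c_i\le e_i+c_i\le\ell$. After further shrinking, the implicit function theorem gives the following.

- (a) $K_i$ lies in a $C^{k-1}$ submanifold $M_i$ of dimension $n+\ell-e_i-c_i$. At points of $K_i$, its tangent space is $\ker D(D_q\phi_i)$.
- (b) On $K_i$, some $e_i$ coordinates of $q_i$ are Lipschitz functions of the remaining variables.
- (c) For a vector $\bar\xi_i$ formed by $\bar c_i$ components of $\xi_i=D_z\phi_i$, the map $(z,\bar\xi_i)$ is a submersion near $K_i$. On $K_i$, its differentials span those of all components of $\xi_i$.

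At points of $K_i$ the projection $M_i\to\mathbb R^n$ has rank $n-c_i$. Suppose $c_i>d$. Then
$$n-c_i+\frac{\ell-e_i}{k-1}\le p,$$
so by (D) the projection of $K$ to $\mathbb R^n$ has zero $p$-dimensional Hausdorff measure. This makes $F(K)$ null, a contradiction. Hence
$$c_i\le d\quad\text{for all }i.\tag{3.1}$$

We next arrange that each $K_i$ has adapted charts $(\pi^\nu,\theta^\nu)$ for all three submersions
$$\pi^0=\text{constant},\qquad\pi^1=z,\qquad\pi^2=(z,\bar\xi_i).$$
For $2\le s\le k-1$, let $\varrho(i,\nu,s)$ be the largest number of functions in $\mathcal I_s(K_i)$ whose differentials, together with those of $\pi^\nu$, are independent at every point of $K_i$. These bounded integers cannot decrease when $K$ shrinks. Choose an essential subset maximizing their sum, and reduce it. They are then the same for all further essential subsets.

Fix a point of $K$. For each $i,\nu$, and successively for $s=k-1,\dots,2$, extend the functions already chosen to a family of $\varrho(i,\nu,s)$ elements of $\mathcal I_s$ that is independent modulo $d\pi^\nu$ at this point. Give the new functions weight $s$. Complete the family to a chart with linear functions of weight $1$. Replace $K$ by a small essential neighbourhood of the point, and reduce again.

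Condition 1 holds by construction. If condition 2 failed at some point, a small essential neighbourhood would have a larger value of $\varrho(i,\nu,s)$. So the charts are adapted. From now on $K$ is fixed.

*Step 2. Supporting polynomials.*

Let $\delta\le\sigma$ be small powers of $1/2$, and put
$$\rho=\delta^{1+1/d},\qquad\varepsilon=\rho^k.$$
Since $d\ge2$, $k\ge5$ and $k/d>\ell+1$,
$$\delta^2\le\rho,\qquad\delta^{2k-2}\le\varepsilon\le\delta^{k+\ell+1}.\tag{3.2}$$
All implied constants below are independent of $\delta$ and $\sigma$.

**Lemma 7** (Supporting polynomials)**.** *For each $i$ there are polynomials $P^i_\omega$, $\omega=(z,q)\in K_i$, of degree at most $k$ and with bounded coefficients, and a partition of $K_i$ into classes, with the following properties.*

(i) *$P^i_\omega(z)=f_i(z)$, $DP^i_\omega(z)=D_z\phi_i(\omega)$, and $P^i_\omega\ge f_i$ on the $\delta$-cube containing $z$.*

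(ii) *If $\omega$ and $\omega'=(z',q')$ are in the same class, they are in the same $\delta$-cube, and*
$$P^i_\omega(z')-f_i(z')=O(\delta^{k-1}|z-z'|+\varepsilon).$$

(iii) *There are $O(\delta^{c_i-n}\,\delta^{-\ell-c_i/d})$ classes. The product of a $\delta$-cube of $\mathbb R^n$ and a $\sigma$-cube of $\mathbb R^\ell$ meets $O(\sigma^{1/2}\delta^{-\ell-c_i/d})$ of them.*

**Proof.** We omit $i$.

*The polynomials.* Replace each $\theta^1_a$ by its Taylor polynomial of degree $r_a$ at $\omega$, obtaining a map $\Theta_\omega$. Solve
$$\Theta_\omega(y,\chi_\omega(y))=\theta^1(\omega),\qquad\chi_\omega(z)=q.$$
By the implicit function theorem and compactness, the maps $\chi_\omega$ are defined on balls of a fixed radius and have uniformly bounded derivatives of each order. They satisfy
$$\theta^1_a(y,\chi_\omega(y))-\theta^1_a(\omega)=O(|y-z|^{r_a}).\tag{3.3}$$
Also $D\chi_\omega(z)=-(D_q\theta^1)^{-1}D_z\theta^1(\omega)$ is Lipschitz in $\omega$.

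The function $\varphi_\omega(y)=\phi(y,\chi_\omega(y))$ is at least $f$. At $z$ it has value $f(z)$ and derivative $D_z\phi(\omega)$. Let $P_\omega$ be its Taylor polynomial of degree $k-1$ at $z$, plus $C\delta^{k-2}|y-z|^2$. For a large fixed $C$, on the $\delta$-cube containing $z$ we have
$$\varphi_\omega(y)\le P_\omega(y)\le\varphi_\omega(y)+O(\delta^{k-1}|y-z|).\tag{3.4}$$
This proves (i).

*Comparison of two points.* Let $\omega,\omega'\in K_i$ lie in one $\delta$-cube, and put $w=(z',\chi_\omega(z'))$. We claim that
$$\phi(w)-f(z')=O\big(\delta^{k-1}|z-z'|+|\bar\xi(w)-\bar\xi(\omega')|^k+\delta^{2k-2}\big).\tag{3.5}$$

By (3.3) and Lemma 6(i), applied to $\pi^1$ starting from $\omega'$, the points $w$ are close.

Let $w_t$, $0\le t\le1$, be the segment from $\omega$ to $w$ in the chart $\theta^0$. Its speed is $O(|z-z'|)$. Since $w$ is close, $\theta^0_a(w)-\theta^0_a(\omega)=O(\delta^{r_a})$. So the points $w_t$ are close, by Lemma 6(i) for $\pi^0$.

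Define a second path by
$$\pi^2(\hat w_t)=\pi^2(w_t),\qquad\theta^2(\hat w_t)=\theta^2(\omega').$$
It has the same $z$-component as $w_t$, and its speed is also $O(|z-z'|)$.

The segment from $w_t$ to $\hat w_t$ in the chart $(\pi^2,\theta^2)$ lies in a fibre of $\pi^2$ and has length $O(\delta)$. By Lemma 6(i) it consists of close points. By (c), the wedge product of the differential of any component of $\xi$ with the differentials of $\pi^2$ has coefficients in $\mathcal I_{k-2}$. As in (2.2), the derivative of $\xi$ along the segment, with respect to arc length, is therefore $O(\delta^{k-2})$. Hence
$$\xi(w_t)-\xi(\hat w_t)=O(\delta^{k-1}).$$
On both paths we also have $D_q\phi=O(\delta^{k-1})$. Consequently
$$\frac{d}{dt}\big[\phi(w_t)-\phi(\hat w_t)\big]=O(\delta^{k-1}|z-z'|).$$
At $t=0$ the bracket is nonpositive, because $q$ minimizes $\phi(z,\cdot)$. Thus
$$f(z')\le\phi(w)\le\phi(\hat w_1)+O(\delta^{k-1}|z-z'|).$$

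The point $\hat w_1$ lies over $z'$, is close, and is at distance $O(|\bar\xi(w)-\bar\xi(\omega')|)$ from $\omega'$. Apply Lemma 6(ii) to this pair. Coordinates of weight $1$ give the second term of (3.5). A coordinate of weight $r\in[2,k-1]$ gives $O(\delta^{r(k+1-r)})=O(\delta^{2k-2})$. This proves (3.5).

*The classes.* We have
$$\bar\xi(w)=\bar\xi(\omega)+A_\omega(z'-z)+O(\delta^2),$$
where $A_\omega=D_z\bar\xi(\omega)+D_q\bar\xi(\omega)D\chi_\omega(z)$ is Lipschitz in $\omega$. In each $\delta$-cube of $\mathbb R^{n+\ell}$ meeting $K_i$, fix a point $\omega_0\in K_i$. Classify the points of $K_i$ in that cube by the $\rho$-cube containing $\bar\xi(\omega)-A_{\omega_0}z$.

Within a class, $\bar\xi(w)-\bar\xi(\omega')=O(\rho)$. So (ii) follows from (3.2), (3.4) and (3.5).

Each $\delta$-cube contains $O((\delta/\rho)^{\bar c})=O(\delta^{-(e+c)/d})$ classes. By (a), the set $K_i$ meets $O(\delta^{-(n+\ell-e-c)})$ such cubes. This gives the first bound in (iii).

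By (b), the part of $K_i$ in a product as in (iii) meets $O((\sigma/\delta)^{\ell-e})$ cubes of side $\delta$. The number of classes there is therefore
$$O\big(\sigma^{\ell-e}\delta^{e(1-1/d)}\,\delta^{-\ell-c/d}\big).$$
Finally, $\sigma^{\ell-e}\delta^{e(1-1/d)}\le\sigma^{\ell-e/2}\le\sigma^{1/2}$. $\square$

*Step 3. Counting values.*

For a point of $K$, let $\mathbf a$ be the list of the $\sigma$-cubes containing $q_1,\dots,q_m$. Let $Q\subset\mathbb R^n$ be a $\delta$-cube meeting the projection of $K$. Write $K(Q,\mathbf a)$ for the part of $K$ over $Q$ with a given list. Let $\mathcal M_Q$ be the maximum, over $\mathbf a$, of the number of $\varepsilon$-cubes meeting $F(K(Q,\mathbf a))$. We claim that for every $\gamma>0$,
$$\sum_Q\mathcal M_Q\le C_\gamma\,\sigma^{1/2}\delta^{-\gamma}\varepsilon^{-p}.\tag{3.6}$$

Let $N^i_Q$ be the largest number of classes of $K_i$ meeting the product of $Q$ with a $\sigma$-cube. Put
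$$N=N_Q=\max_iN^i_Q,\qquad L=\delta/N,\qquad E=\delta^k/N.$$
By (3.1) and Lemma 7(iii), $N=O(\delta^{-\ell-1})$. Hence $\varepsilon=O(E)$ by (3.2).

Take $\mathbf a$ attaining $\mathcal M_Q$. Choose $X\subset K(Q,\mathbf a)$ with one point for each $\varepsilon$-cube meeting the image. For $x=(z,\mathbf q)\in X$ write $P^i_x=P^i_{(z,q_i)}$.

By Lemma 7, the hypotheses of Lemma 4 hold with $\eta=O(\delta^{k-1})$. We obtain $Y\subset X$ with $|X|=O(N^{n+\gamma}|Y|)$. Its projection $S\subset\mathbb R^n$ has diameter $O(L)$, and
$$P^i_x-f_i=O(E)\quad\text{on }S,\qquad x\in Y.$$

Fix $x_0\in Y$. Let $T^b$ be the Taylor polynomial of degree $k-1$, at a point of $S$, of the map
$$z\mapsto G^b\big(z,P^1_{x_0}(z),\dots,P^m_{x_0}(z)\big).$$
Since the $\Phi^b$ agree on $K$ and $L^k\le E$, we have $T^b-F=O(E)$ on $S$ for every $b$. Let $\mathcal R$ consist of the components of all $T^b-T^0$ and of all $P^i_x-P^i_{x_0}$ with $x\in Y$. These polynomials are $O(E)$ on $S$.

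At $x=(z,\mathbf q)\in Y$, the chain rule and Lemma 7(i) give
$$D_z\Phi^b(x)=DT^0(z)+D(T^b-T^0)(z)+\sum_iv_{b,i}\,D(P^i_x-P^i_{x_0})(z)+O(E/L),$$
with bounded vectors $v_{b,i}\in\mathbb R^p$. Some convex combination of the left-hand sides is annihilated by a unit covector. So Lemma 5 applies to $T^0$, and $F(S)$ is covered by $O((L/E)^{p-1})$ balls of radius $E$.

The points of $Y$ have their values in distinct $\varepsilon$-cubes. Therefore $|Y|=O(L^{p-1}E\varepsilon^{-p})$, and
$$\mathcal M_Q=O\big(N_Q^{\,d+\gamma}\,\delta^{k+p-1}\varepsilon^{-p}\big).$$
By Lemma 7(iii) and $d\ge2$,
$$\sum_Q(N_Q^i)^d\le\big(\max_QN^i_Q\big)^{d-1}\sum_QN^i_Q=O\big(\sigma^{1/2}\,\delta^{-d\ell-c_i}\,\delta^{c_i-n}\big)=O\big(\sigma^{1/2}\delta^{-d\ell-n}\big).$$
Our value of $k$ is precisely the one for which $k+p-1=d\ell+n$. Summing over $i$ and renaming $\gamma$ proves (3.6).

*Step 4. Comparison of scales.*

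Lift the normalized Lebesgue measure of $F(K)$ to a probability measure on $K$ by a Borel section. Regard the following as random variables: the list $\mathbf a$, the $\delta$-cube $Q_\delta$ containing $z$, and the $\varepsilon$-cube $V$ containing $F(z)$.

The law of $F(z)$ has bounded density, so
$$\mathrm H(V)\ge p\log(1/\varepsilon)-O(1).$$
On the other hand,
$$\mathrm H(V)\le\mathrm H(Q_\delta)+\mathrm H(V\mid Q_\delta,\mathbf a)+\mathrm I(V;\mathbf a\mid Q_\delta).$$
By Jensen's inequality, the first two terms on the right add up to at most $\log\sum_Q\mathcal M_Q$.

Put $\delta'=\delta^{2k}\le\varepsilon$. Since $F$ is locally Lipschitz, $\mathrm H(V\mid Q_{\delta'})=O(1)$. The grids are nested, so
$$\mathrm I(V;\mathbf a\mid Q_\delta)\le\mathrm H(\mathbf a\mid Q_\delta)-\mathrm H(\mathbf a\mid Q_{\delta'})+O(1).$$
Together with (3.6), these inequalities give
$$\mathrm H(\mathbf a\mid Q_\delta)-\mathrm H(\mathbf a\mid Q_{\delta^{2k}})\ge\tfrac12\log(1/\sigma)-\gamma\log(1/\delta)-O_\gamma(1).$$

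Take $J=4m\ell+1$ and $\gamma=\frac14(2k)^{-J}$. Add the last inequality for $\delta=\sigma^{(2k)^t}$, $0\le t<J$. The left-hand sides telescope, and we obtain
$$\mathrm H(\mathbf a)\ge\big(m\ell+\tfrac14\big)\log(1/\sigma)-O(1).$$
But $\mathbf a$ takes only $O(\sigma^{-m\ell})$ values. This is a contradiction for small $\sigma$, and Theorem 3 is proved. $\square$

### 3.2 Proof of Sard for maps built from minima (Theorem 1)

The maps $F_t(z)=G_t(z,f_1(z),\dots,f_m(z))$ have a common Lipschitz constant $\Lambda$ on any given ball. A segment $[z,z']$ in the ball splits into countably many Borel sets, on each of which $F$ equals some $F_t$. Its image under a component of $F$ is therefore an interval of length at most $\Lambda|z-z'|$. So $F$ is locally Lipschitz.

At almost every $z$, the map $F$ and all $f_i$ are differentiable, and $DF(z)=DF_t(z)$ whenever $F(z)=F_t(z)$. Indeed, $T$ is countable, and the derivative of a Lipschitz map vanishes almost everywhere on its zero set. At such a point, $Df_i(z)=D_z\phi_i(z,q_i)$ for every minimizer $q_i$.

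Pass to limits, using compactness of $T$ and of the index manifolds. For every $z$, it follows that $J^CF(z)$ lies in the convex hull of the matrices
$$D_z\big[G_t(z,\phi_1(z,q_1),\dots,\phi_m(z,q_m))\big],$$
where $F_t(z)=F(z)$ and each $q_i$ is a minimizer. By Carathéodory's theorem, at a critical point some convex combination of $np+1$ such matrices has rank less than $p$. Let their indices be $t_0,\dots,t_{np}$.

Repeat the list $f_1,\dots,f_m$ a total of $np+1$ times, and let $G^b$ be $G_{t_b}$ evaluated on the $b$-th copy. Then $F(z)$ is a strongly critical value for these data. There are countably many choices of $(t_0,\dots,t_{np})$, so Theorem 3 concludes the proof. $\square$

### 3.3 Proof of sharpness (Theorem 2)

Now $k=d(\ell+1)$. We add $d+1$ functions of one variable whose critical values supply complementary digits, as in the usual counterexamples to Sard's theorem (see, for instance, [9]). The work lies in expressing these functions through $(k,\ell)$-minima.

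*Parameters.* Choose $\beta$ with
$$\frac{d-1}{k-1}<\beta<\frac{d-1}{k-2}.$$
Then $0<\beta<1$, $(k-2)\beta<d-1$ and $(k-1)(1-\beta)/\ell<d$. So we can fix $\kappa>k-1$, $h\in(1/\ell,2)$ and $\tau\in(0,1)$ such that
$$(\kappa-1)\beta+2\tau<d-1,\qquad\kappa\big(\tau+h(1-\beta)\big)+2\tau<d.\tag{3.7}$$

For $t\ge0$ let $N_t=2^{\lfloor(1+\eta)^{t+t_0}\rfloor}$ and $\epsilon_t=(8^t/N_t)^{d+1}$. For $t\ge1$ let
$$b_t=\frac{N_t}{8N_{t-1}},\qquad\Lambda_t=4\epsilon_{t-1}N_t^2,\qquad M_t=\lceil N_t^{1-\beta}\rceil.$$
Thus $\epsilon_{t-1}=b_t^{d+1}\epsilon_t$. Take $\eta>0$ small, and then $t_0$ large, so that the $b_t$ are integers at least $2$, $M_t\ge8$, and
$$\Lambda_t=O\big(N_t^{-(d-1)+\tau}\big).\tag{3.8}$$

Given any functions $v_t:\mathbb Z\to[0,\epsilon_{t-1}]$, define
$$u_t(x)=\min_{j\in\mathbb Z}\big[\Lambda_t(x-j/N_t)^2+v_t(j)\big].\tag{3.9}$$
The first term in the bracket equals $4\epsilon_{t-1}(N_tx-j)^2$. Hence every minimizer satisfies $|N_tx-j|\le1$, and $u_t$ is $2\Lambda_t/N_t$-Lipschitz. If $|N_tx-j|\le1/4$, then $j$ is the only minimizer, at $x$ and nearby.

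**Lemma 8** (Sparse sums are minima)**.** *There is an integer $J$, independent of the $v_t$, with the following property. The sum $U$ of the $u_t$ over any residue class of $t$ modulo $J$ agrees on $[-1,1]$ with a $(k,\ell)$-minimum.*

**Proof.** All sums over $t$ run through the residue class. For $x\in[-1,1]$ choose minimizers $j_t(x)$ in (3.9), and put
$$P_x(y)=\sum_t\big[\Lambda_t(y-j_t(x)/N_t)^2+v_t(j_t(x))\big].$$
This is a quadratic polynomial with $P_x\ge U$ and $P_x(x)=U(x)$. The difference $P_x-P_{x'}$ is affine and vanishes somewhere between $x$ and $x'$. Its slope $s$ satisfies
$$|s|\le2\sum_t\Lambda_t\mu_t/N_t,\qquad\text{where }\mu_t=|j_t(x)-j_t(x')|.$$

We record the residues of the $j_t(x)$ modulo $M_t$ in a point of $\mathbb R^\ell$. For $a\in[0,1)$, let $e_1,e_2,\ldots\in\{0,1\}^\ell$ be the successive blocks of $\ell$ binary digits of $a$. Put $\psi(a)=\sum_r2^{-h\ell r}e_r$. The map $\psi$ is bounded. Since $2^{-h\ell}<1/2$, looking at the first differing block gives
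$$|\psi(a)-\psi(a')|\ge c\,|a-a'|^h$$
for some $c>0$. With braces denoting fractional parts, set
$$q_t(x)=N_t^{-\tau}\psi\big(\{j_t(x)/M_t\}\big),\qquad q(x)=\sum_tq_t(x).$$

Distinct values of $q_t$ are at least $cN_t^{-3}$ apart, while the later terms have total size $O(N_{t+J}^{-\tau})$. For $J$ large, the first term in which $q(x)$ and $q(x')$ differ therefore dominates all later ones. Consequently
$$|q(x)-q(x')|\ge\tfrac12|q_t(x)-q_t(x')|\quad\text{for every }t\text{ in the class}.$$

Let $r=|x-x'|+|q(x)-q(x')|$. We claim that
$$\Lambda_t\mu_t/N_t=O(N_t^{-\tau}r^\kappa).\tag{3.10}$$

If $\mu_t\ge M_t/2$, then
$$r\ge(\mu_t-2)/N_t\ge\mu_t/(2N_t)\ge N_t^{-\beta}/4.$$
So the left side of (3.10) is at most $2\Lambda_tr=O(\Lambda_tN_t^{(\kappa-1)\beta}r^\kappa)$. The claim follows from (3.8) and the first inequality in (3.7).

If $1\le\mu_t<M_t/2$, the two fractional parts differ by at least $\mu_t/M_t$. Hence $r\ge\frac c2N_t^{-\tau}(\mu_t/M_t)^h$. As $h\kappa\ge1$, this gives
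$$\mu_t=O\big(N_t^{\kappa(\tau+h(1-\beta))}r^\kappa\big).$$
The claim follows from (3.8) and the second inequality in (3.7).

Summing (3.10), we get $s=O(r^\kappa)$, and hence $(P_x-P_{x'})(x)=O(r^{\kappa+1})$. Regard $P_x$ as a polynomial on $\mathbb R\times\mathbb R^\ell$ independent of the second variable, attached to the point $(x,q(x))$. This field of polynomials extends by continuity to the closure of the graph of $q$. Since $\kappa+1>k$, it satisfies Whitney's conditions of order $k$.

Whitney's formula [19] extends the field to a $C^k$ function $\phi$ on $\mathbb R\times\mathbb R^\ell$. Off the closed set, the formula averages the given polynomials by a partition of unity. Hence $\phi(y,q)\ge U(y)$ everywhere, while $\phi(x,q(x))=U(x)$ for $x\in[-1,1]$.

Finally, compose in the second variable with a smooth map from the torus $\mathbb T^\ell$ onto a cube containing all the points $q(x)$. The minimum over the torus equals $U$ on $[-1,1]$. $\square$

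*Proof of (I).* For $0\le a\le d$, let $u_t^a$ be the function (3.9) with
$$v_t(j)=\epsilon_tb_t^a\,(j\bmod b_t).$$
Let $u_t^*$ be the one with $v_t=0$. By Lemma 8, the function $\sum_t(u_t^a-u_t^*)$ agrees on $[-1,1]$ with a signed sum $g_a$ of $2J$ functions that are $(k,\ell)$-minima.

Consider a point $x=\sum_{t\ge1}e_t/N_t$ with integer digits $0\le e_t<b_t$. It lies in $[0,1/4]$. The integer $j_t=N_t\sum_{t'\le t}e_{t'}/N_{t'}$ satisfies
$$j_t\equiv e_t\pmod{b_t},\qquad|N_tx-j_t|\le1/4.$$
So near $x$ the functions $u_t^a$ and $u_t^*$ are smooth and differ by the constant $\epsilon_tb_t^ae_t$. Their Lipschitz constants are summable, so the series may be differentiated term by term at $x$. All $2J$ minima are thus differentiable at $x$, and
$$g_a'(x)=0,\qquad g_a(x)=\sum_t\epsilon_tb_t^ae_t.$$

Let $g(x_0,\dots,x_d)=\sum_ag_a(x_a)$. Choosing the digits $e_{t,a}$ of each $x_a$ independently, we obtain points where $Dg=0$ and
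$$g=\sum_{t\ge1}\epsilon_t\sum_{a=0}^db_t^ae_{t,a}.$$
The inner sum can be any integer in $[0,\epsilon_{t-1}/\epsilon_t)$. These critical values therefore fill $[0,\epsilon_0]$.

The map $(x,y)\mapsto(g(x),y)$ on $\mathbb R^{d+1}\times\mathbb R^{p-1}=\mathbb R^n$ has every point of $[0,\epsilon_0]\times\mathbb R^{p-1}$ as a critical value. This proves (I).

*Proof of (II).* Suppose $p\ge2J(d+1)$. Adding zero terms, write $g=\sum_{i=1}^p\lambda_if_i$, where $\lambda_i=\pm1$ and the $f_i$ are the minima above. On $\mathbb R^{d+1}\times\lambda^\perp\cong\mathbb R^n$, define
$$F(x,y)=\big(f_1(x)+y_1,\dots,f_p(x)+y_p\big).$$
Each component is a $(k,\ell)$-minimum. At the points $x$ just considered, $F$ is differentiable and $\lambda\cdot DF=0$. So every point of the slab $\{w\in\mathbb R^p:0\le\lambda\cdot w\le\epsilon_0\}$ is a critical value. $\square$

## 4 Applications

### 4.1 Semi-infinite programming with many worst cases

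Let $h_i(z)=\max_{q\in\mathcal N_i}\phi_i(z,q)$ for $1\le i\le m$, with $C^k$ data and closed index manifolds of dimension at most $\ell$, where $\ell\ge1$. Let $G:\mathbb R^{n+m}\to\mathbb R^p$ be $C^k$, and put $F(z)=G(z,h_1(z),\dots,h_m(z))$. For a locally Lipschitz objective $u$ and $r\in\mathbb R^p$, consider
$$(\mathcal P_r)\qquad\min u(z)\quad\text{subject to}\quad F_a(z)\le r_a,\quad1\le a\le p.$$
This includes bounds on sums and differences of worst-case losses. For a set $I$ of indices, write $F_I=(F_a)_{a\in I}$.

**Proposition 9** (Generic constraint qualification)**.** *Let $n\ge3$ and $k\ge(n-1)(\ell+1)+1$. For almost every $r\in\mathbb R^p$, the following holds at every feasible point $z$ with nonempty active set $I$. All matrices in $J^CF_I(z)$ have linearly independent rows. If moreover $z$ is a local solution of $(\mathcal P_r)$, there are $\lambda\in\mathbb R_+^I$ and $A\in J^CF_I(z)$ with*
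$$0\in\partial^Cu(z)+A^{\mathsf T}\lambda.$$

**Proof.** Each $-h_i$ is a $(k,\ell)$-minimum. Apply Theorem 1 to each $F_I$, adding dummy variables if $n<|I|+2$. By Fubini's theorem, for almost every $r$ none of the vectors $r_I$ is a critical value of $F_I$. This is the first assertion.

At a local solution, Clarke's multiplier and chain rules [6, Theorems 6.1.1 and 2.6.6] give $0\in\lambda_0\partial^Cu(z)+A^{\mathsf T}\lambda$, with $(\lambda_0,\lambda)$ nonnegative and nonzero. The first assertion excludes $\lambda_0=0$. $\square$

The required smoothness depends neither on the number of constraints nor on the number of worst-case terms.

### 4.2 Weighted sums of distances

**Proposition 10** (Level sets)**.** *Let $n\ge3$, $\ell\ge1$ and $k\ge(n-1)(\ell+1)+1$. Let $S_1,\dots,S_m\subset\mathbb R^n$ be compact $C^k$ submanifolds without boundary, of dimension at most $\ell$, and let $a_1,\dots,a_m\in\mathbb R$. For almost every $r$, the set*
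$$\Big\{z\notin\bigcup_iS_i:\ \sum_ia_i\operatorname{dist}(z,S_i)=r\Big\}$$
*is empty or a Lipschitz hypersurface.*

**Proof.** The squared distances are $(k,\ell)$-minima. Near any point outside the $S_i$, the weighted sum coincides with a smooth function of these squares. By Theorem 1 and a countable covering, almost every $r$ is a regular value on that open set. Clarke's implicit function theorem [6, Section 7.1] concludes the proof. $\square$
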